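# Calibrated sensitivity analysis without leave-one-out rate conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated sensitivity models limit unmeasured confounding to a multiple of the confounding due to observed covariates. Existing inference in the effect differences model requires accurate nuisance estimates both with all covariates and with a covariate left out. The second group can be arbitrarily rough even when the first is known. We construct a confidence interval for the average treatment effect that is uniformly valid with no accuracy condition on the second group, provided the first is estimated faster than $n^{-1/4}$. At every distribution the interval converges to a limit that we characterize, and when at least two covariates are continuous no valid interval has a smaller limit. If the strongest covariate is binary, monotone and separated from the others, the interval agrees to first order with the usual efficient one, under half the smoothness that the usual one requires. Lower bounds show that neither the $n^{-1/4}$ rate nor this smoothness threshold can be improved.

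## 1 Introduction

Observational estimates of a treatment effect usually assume that the recorded covariates account for all confounding. A sensitivity analysis replaces this assumption with a bound on the confounding that remains. McClean, Branson and Kennedy (2024), hereafter MBK, tie that bound to the data. In their effect differences model, the bias of the covariate-adjusted effect is at most $\Gamma$ times the largest change caused by dropping one covariate.

MBK's main result, their Theorem 1, gives an efficient estimator of the resulting bounds. It relies on two groups of nuisance functions. The *full* ones are the propensity score and outcome regressions given all covariates. The *reduced* ones are the same functions with one covariate omitted. Because they average over the conditional law of the omitted covariate, they inherit any irregularity in the dependence among covariates. Even exact knowledge of the full nuisance functions does not make them estimable at any rate. MBK identify this extra requirement as a cost of calibration relative to a standard sensitivity analysis.

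We remove the requirement and determine what removing it costs. There are three contributions.

First, we modify MBK's estimator so that errors in the reduced nuisance functions can only widen the bounds, up to $o_{\mathbb P}(n^{-1/2})$ (Theorem 1). Coverage then needs neither a rate for these functions nor their consistency. For a binary monotone covariate we recover MBK's expansion, with the same influence function, under half the smoothness (Proposition 3).

Second, for arbitrary covariates we find the narrowest bounds that can be reported without such conditions. They replace the bias from *omitting* a covariate by the largest bias from *mismeasuring* it. A single uniformly valid interval converges to them at every distribution (Theorem 2).

Third, we prove lower bounds that hold distribution by distribution (Theorem 3). In particular, wherever the mismeasurement bias of the strongest covariate exceeds its omission bias, the order of MBK's rate condition cannot be relaxed.

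Our conditions are not weaker than MBK's in every respect. We take the outcome to be bounded. We also need each full nuisance error to be $o_{\mathbb P}(n^{-1/4})$, whereas MBK need only a product rate. Theorem 3 shows that this exponent is unavoidable.

### 1.1 Structure of the paper

Section 2 gives the setup and reviews earlier work. Section 3 derives two upper bounds on measured confounding, and Section 4 turns them into estimators and confidence limits. Section 5 contains the lower bounds, Section 6 two examples, and Section 7 a discussion. All proofs are in the supplementary materials.

## 2 Setup and background

### 2.1 Notation

We write $\mathbb P_n f$ for an average over $n$ observations. We write $\mathbb Pf$ for an expectation over a new observation with fitted functions held fixed, and $\|f\|_2^2=\mathbb Pf^2$. Constants $C$ depend only on $\Gamma$ and on the constants in the stated conditions. Unless a distribution is said to be fixed, it may change with $n$, so the conclusions are uniform over any class on which the conditions hold uniformly.

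### 2.2 Data, assumptions, and the effect differences model

The observations are independent copies of $Z=(X,A,Y)$, with $X\in\mathbb R^d$ for a fixed $d\ge2$ and $A\in\{0,1\}$. The average treatment effect (ATE) is $\psi_*=\mathbb E(Y^1-Y^0)$. Let
$$I_a=1(A=a),\quad \pi_a=\mathbb P(A=a\mid X),\quad w_a=1/\pi_a,\quad \mu_a=\mathbb E(Y\mid A=a,X).$$

**Assumption 1.** *Consistency:* $Y=Y^A$.

**Assumption 2.** *Positivity and boundedness:* $\pi_0,\pi_1\ge\varepsilon$ for a known $\varepsilon>0$, and the observed outcome satisfies $|Y|\le1$.

When covariate $j$ is under discussion, we put $V=X_{-j}$ and write $\bar\pi_a,\bar w_a,\bar\mu_a$ for the nuisance functions with $V$ in place of $X$. The adjusted mean differences are $\psi=\mathbb E(\mu_1-\mu_0)$ and $\psi_{-j}=\mathbb E(\bar\mu_1-\bar\mu_0)$. For an index $k=(j,s)$ with $s\in\{-1,1\}$, let
$$\delta_k=s(\psi_{-j}-\psi),\qquad s_a=s(2a-1),\qquad \mathcal U_k=\psi+\Gamma\delta_k .$$
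Measured confounding is $M=\max_k\delta_k$. The effect differences model states that $|\psi_*-\psi|\le\Gamma M$, so the upper bound on the ATE is $\mathcal U=\psi+\Gamma M$. Replacing $Y$ by $-Y$ gives all corresponding results for the lower bound.

For any functions $w',\mu'$ of the covariates, define
$$\varphi(w',\mu')=\sum_a(2a-1)\{\mu'_a+I_aw'_a(Y-\mu'_a)\}.$$
Let $\phi=\varphi(w,\mu)$ and $f_k=\phi+\Gamma s\{\varphi(\bar w,\bar\mu)-\phi\}$. MBK's Theorem 1 states that their estimator has error
$$(\mathbb P_n-\mathbb P)f_k+o_{\mathbb P}(n^{-1/2}),\tag{1}$$
where $k$ is the maximizing index. It assumes that this index is unique and that the nuisance estimates are consistent for every omitted covariate. It also assumes that the product of the propensity and regression errors is $o_{\mathbb P}(n^{-1/2})$, both for the full nuisance functions and for the reduced ones at $k$.

### 2.3 Earlier work

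Several methods weaken the product condition for a single adjusted mean and could be applied to each $\psi_{-j}$. They include higher-order influence functions (Robins et al., 2008), double cross-fitting (Newey and Robins, 2018), and the estimators of Bonvini et al. (2024) and Gu et al. (2026). Their coverage would still depend on accuracy or smoothness of some reduced nuisance function. Chernozhukov and Shi (2026) instead widen intervals using a budget for the remaining estimation bias. Without additional structure, the product rate is optimal (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). We exploit two features particular to calibration: the reduced functions are averages of the full ones, and only an upper bound on $M$ is needed.

One-sided inference for otherwise intractable functionals goes back to Donoho (1988), and Liu et al. (2020) study functionals whose estimation bias has a known sign. Closest in spirit are Dorn et al. (2021) and Ji et al. (2023). They obtain conservative bounds under misspecification because their targets are values of optimization problems. The leave-one-out difference is not defined by such a problem, so we must find one that bounds it and quantify the loss. We handle ties between covariates by the intersection–union principle (Berger, 1982; see also Bei, 2023), and claim no novelty for that step.

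## 3 Bounds on measured confounding

### 3.1 A least squares bound

Fix $k=(j,s)$. Let $\sigma_{w,a}$, $\sigma_{\mu,a}$ and $\kappa_a$ be the standard deviations and the covariance of $w_a$ and $\mu_a$ given $(A=a,V)$. The omitted variable formula of Chernozhukov et al. (2022) can be written as
$$\delta_k=-\sum_a s_a\mathbb E(I_a\kappa_a).\tag{2}$$
We bound this covariance by a residual variance, because a poorly fitted regression can only overstate a residual variance.

A *scale* is a pair $u=(u_0,u_1)$ of positive functions of $V$, bounded away from zero and infinity. An *offset* is a pair $c=(c_0,c_1)$ of bounded functions of $V$. Define
$$\langle g,g'\rangle=\sum_a\mathbb P\Big(\frac{I_ag_ag'_a}{4u_a}\Big),\qquad \|g\|_u^2=\langle g,g\rangle,\qquad c_a^*=u_a\bar w_a-s_a\bar\mu_a,$$
$$G_k(u)=\sum_a\mathbb P\Big\{\frac{I_a}{4u_a}\,\mathrm{var}(u_aw_a+s_a\mu_a\mid A=a,V)\Big\}.$$

**Proposition 1 (Least squares bound).** *Under Assumption 2, every scale and offset satisfy*
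$$\sum_a\mathbb P\Big\{\frac{I_a(u_aw_a-s_a\mu_a-c_a)^2}{4u_a}\Big\}=\delta_k+G_k(u)+\|c-c^*\|_u^2.\tag{3}$$
*Moreover,* $\inf_uG_k(u)=\frac12\sum_a\mathbb E\{I_a(\sigma_{w,a}\sigma_{\mu,a}+s_a\kappa_a)\}$.

The left side of (3) involves no reduced nuisance function, and the last two terms are nonnegative. The term $G_k$ vanishes in an important case. When $X_j$ is binary, let $\Delta g(V)$ be the difference between the values of $g(X)$ at its two levels.

**Definition 1.** The index $k$ is *binary monotone* if $X_j$ is binary and there are $u_a^\circ(V)\in[1/C_0,C_0]$ such that $u^\circ_a\Delta w_a+s_a\Delta\mu_a=0$ for both $a$.

In this case $G_k(u^\circ)=0$. The condition holds for some $C_0$ whenever both ratios $s\Delta\mu_a/\Delta\pi_1$ lie between positive constants. An example is a pair of main-effects logistic models with bounded covariates and nonzero coefficients on $X_j$. The law of $X_j$ given $V$ is unrestricted.

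### 3.2 The sharp bound

**Definition 2.** A *proxy* is a finitely valued variable $S$ that is independent of $(A,Y)$ given $X$. Let $\psi^S_{-j}$ be the mean difference adjusted for $(X_{-j},S)$. With the supremum taken over proxies, set
$$\delta_k^\sharp=\sup_S s(\psi_{-j}^S-\psi),\qquad M^\sharp=\max_k\delta_k^\sharp,\qquad \mathcal U^\sharp=\psi+\Gamma M^\sharp .$$

Thus $M^\sharp$ is the largest bias caused by replacing one covariate with an imperfect measurement of it.

This quantity has a dual form. The vector $\eta(X)=(\pi_1,\pi_1\mu_1,\pi_0\mu_0)$ lies in
$$K=\{(p,y_1,y_0):\varepsilon\le p\le1-\varepsilon,\ |y_1|\le p,\ |y_0|\le1-p\}.$$
Let $F_s(p,y_1,y_0)=s\{y_1/p-y_0/(1-p)\}$, and let $L$ be its Lipschitz constant on $K$. Let $\mathcal H_s$ consist of the convex $L$-Lipschitz functions $H$ on $K$ with $F_s\le H\le2+L\operatorname{diam}K$. A *majorant* is a measurable map $v\mapsto H_v$ taking countably many values in $\mathcal H_s$.

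**Proposition 2 (Sharp bound).** *Under Assumption 2:*

*(a) $s\psi+\delta_k^\sharp=\inf_H\mathbb E\,H_V\{\eta(X)\}$, where the infimum is over majorants.*

*(b) $\delta_k\le\delta_k^\sharp\le\delta_k+G_k(u)$ for every scale $u$. In particular, $\delta_k^\sharp=\delta_k$ if $k$ is binary monotone.*

*(c) If $\delta_k^\sharp=\delta_k$, then almost surely the conditional correlation given $V$ between $\pi_1$ and $s\sum_a\pi_a(\mu_a-\bar\mu_a)/\bar\pi_a^2$ equals one wherever it is defined.*

Part (a) is a conditional version of the duality in Bayesian persuasion (Kamenica and Gentzkow, 2011; Dworczak and Kolotilin, 2024). Quadratic bounds akin to (3) also appear in that literature (Tamura, 2018). The equality in (b) reflects a known fact: under monotonicity, adjusting for a misclassified binary confounder reduces bias (Ogburn and VanderWeele, 2012).

Part (c) explains the special role of binary covariates. With two levels it is a sign condition. With three or more it demands an exact affine relation.

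## 4 Estimation and inference

### 4.1 An estimator with a one-signed remainder

**Definition 3.** Fix $k$. From training data $\mathcal F$, obtain $\widehat\pi_1=1-\widehat\pi_0$, $\widehat w_a=1/\widehat\pi_a$, $\widehat\mu_a$ and a scale $u$. Obtain offsets $c,c'$ that are independent and identically distributed given $\mathcal F$. All these are independent of the sample defining $\mathbb P_n$. Put
$$\rho_a=\tfrac12\{u_a\widehat w_a-s_a\widehat\mu_a-\tfrac12(c_a+c_a')\},\qquad \widetilde w_a=\widehat w_a-\rho_a/u_a,\qquad \widetilde\mu_a=\widehat\mu_a+s_a\rho_a .$$
With $\widehat\phi=\varphi(\widehat w,\widehat\mu)$, the estimator is $\widehat{\mathcal U}_k=\mathbb P_n\widehat f_k$, where
$$\widehat f_k=\widehat\phi+\Gamma\Big[s\{\varphi(\widetilde w,\widetilde\mu)-\widehat\phi\}-\sum_a\frac{I_a(c_a-c'_a)^2}{16u_a}\Big].$$

The simplest choice is a *single fit*: estimate $\bar w,\bar\mu$ from $\mathcal F$ by any method, substitute into $c^*$, and use the result as both $c$ and $c'$. This gives MBK's formula with the reduced estimates replaced by $\widetilde w,\widetilde\mu$. A *double fit* runs one learner on two further samples, following Newey and Robins (2018).

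Let $\xi=c-\mathbb E(c\mid\mathcal F)$, define $\xi'$ likewise, and set
$$e_n=\sum_a(\|\widehat\pi_a-\pi_a\|_2+\|\widehat\mu_a-\mu_a\|_2),$$
$$\beta_k=\|\mathbb E(c\mid\mathcal F)-c^*\|_u,\qquad \tau_k^2=\mathbb E(\langle\xi,\xi'\rangle^2\mid\mathcal F).$$

**Theorem 1 (Effect differences model).** *Suppose Assumption 2 holds and*

1. *$\widehat\pi_a\ge\varepsilon$, $|\widehat\mu_a|\le1$, $1/C_0\le u_a\le C_0$ and $|c_a|\le C_1$;*
2. *$e_n=o_{\mathbb P}(n^{-1/4})$;*
3. *$\tau_k=o_{\mathbb P}(n^{-1/2})$, which is automatic for a single fit.*

*(a) There is a random variable $\Omega_k$ with $G_k(u)+\frac12\beta_k^2\le\Omega_k\le G_k(u)+\frac32\beta_k^2$ such that*
$$\widehat{\mathcal U}_k-\mathcal U_k=(\mathbb P_n-\mathbb P)\widehat f_k+\Gamma\Omega_k+o_{\mathbb P}(n^{-1/2}).\tag{4}$$

*(b) Let $k$ be binary monotone, and let $u_a(v)$ be the smallest minimizer of $|t\Delta\widehat w_a(v)+s_a\Delta\widehat\mu_a(v)|$ over $t\in[1/C_0,C_0]$. Then $G_k(u)\le Ce_n^2$. If also $\|c-c^*\|_u=o_{\mathbb P}(1)$ and $\beta_k=o_{\mathbb P}(n^{-1/4})$, then*
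$$\widehat{\mathcal U}_k-\mathcal U_k=(\mathbb P_n-\mathbb P)f_k+o_{\mathbb P}(n^{-1/2}).$$

None of the three conditions concerns the accuracy of the reduced estimates. Since $\Omega_k\ge0$, a Wald upper limit based on (4) remains valid however poor they are. At the maximizing index, part (b) is exactly MBK's expansion (1).

### 4.2 Rough reduced nuisance functions

With a double fit, only the *bias* of the learner needs to be $o_{\mathbb P}(n^{-1/4})$. The following learner takes advantage of this while satisfying condition 3 at every distribution.

Let $V\in[0,1]^D$, where $D=d-1$, and divide the cube into $m\asymp n/\log^2n$ equal cubes. Within each, let $\zeta(v)$ list the monomials of degree at most $\lfloor D/4\rfloor$ in coordinates rescaled to $[0,1]^D$. Take a new sample of size $n$. For each cube and arm, let $\widehat\Sigma$ and $\widehat b$ be the averages of $\zeta\zeta^\top$ and of $\zeta$ times a response. The fit is $\zeta^\top(\widehat\Sigma\vee\lambda)^{-1}\widehat b$, where $\vee\lambda$ raises all eigenvalues to at least a constant $\lambda>0$. In an empty cube the fit is zero. Set
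$$c_a=u_a\,\mathrm{fit}(\widehat w_a)-s_a\,\mathrm{fit}(\widehat\mu_a),$$
and obtain $c'$ in the same way from another sample.

**Proposition 3 (Half the smoothness).** *Suppose Assumption 2 holds and $\widehat\pi,\widehat\mu,u$ satisfy conditions 1 and 2.*

*(a) At every distribution these offsets satisfy conditions 1 and 3.*

*(b) Suppose $V$ has a density bounded away from zero and infinity, $\lambda$ is small enough, and $\bar\pi_a,\bar\mu_a$ lie in a fixed $\gamma$-Hölder ball with $\gamma>D/4$. Then $\|c-c^*\|_u=o_{\mathbb P}(1)$ and $\beta_k=o_{\mathbb P}(n^{-1/4})$.*

*(c) If $\gamma<D/4$, there is such a Hölder class on which no estimator of $\mathcal U$ is uniformly $\sqrt n$-consistent, although the full nuisance functions are known and the maximizing index is binary monotone.*

With rate-optimal regressions, MBK's product condition requires $\gamma>D/2$. The threshold $D/4$ is familiar from higher-order estimators, whose coverage relies on the smoothness. Here smoothness affects only the length of the interval.

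### 4.3 Inference

We combine the Wald limit with an empirical version of Proposition 2(a). Fix a uniformly dense sequence in $\mathcal H_s$. Enumerate the majorants that take finitely many values from this sequence and whose level sets lie in the algebra generated by rational boxes.

Let $\widehat\eta=(\widehat\pi_1,\widehat\pi_1\widehat\mu_1,\widehat\pi_0\widehat\mu_0)$, and let $\widehat q_j$ be any working law for $X_j$ given $V$ obtained from $\mathcal F$. The *fitted majorant* assigns to $v$ the first member of the dense sequence that comes within $1/n$ of minimizing $\int H\{\widehat\eta(x_j,v)\}\,\widehat q_j(dx_j\mid v)$ over $\mathcal H_s$. Let $h_j$ be the Hellinger distance between the law of $X$ and the law obtained by substituting $\widehat q_j$ for the true conditional law.

**Definition 4.** Choose $r_n\to0$ with $\sqrt n\,r_n\to\infty$ and $e_n=o_{\mathbb P}(r_n)$. Condition 2 always permits $r_n=n^{-1/4}$. Let $\mathcal C_k$ contain the fitted majorant and the first $\lceil\sqrt n\,r_n\rceil$ enumerated ones. Fix $\sigma_0>0$ and $0<\alpha<1/2$. Let $z_{1-\alpha}$ be the standard normal quantile and $\widehat\sigma_k$ the sample standard deviation of $\widehat f_k$. With $\widehat\psi=\mathbb P_n\widehat\phi$, set
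$$B_k=\widehat{\mathcal U}_k+z_{1-\alpha}\frac{\max(\widehat\sigma_k,\sigma_0)}{\sqrt n},\qquad B_k^\sharp=\widehat\psi+\Gamma\Big\{\min_{H\in\mathcal C_k}\mathbb P_nH_V(\widehat\eta)-s\widehat\psi\Big\}+r_n .$$
The upper confidence limit is $UB=\max_k\min(B_k,B_k^\sharp)$.

**Theorem 2 (Validity, sharpness and efficiency).** *Suppose Assumptions 1 and 2 hold, along with conditions 1–3 of Theorem 1 for each $k$.*

*(a) Under the effect differences model, $\mathbb P(\psi_*\le UB)\ge1-\alpha-o(1)$.*

*(b) At every fixed distribution, $UB\to\mathcal U^\sharp$ in probability. Along any sequence of distributions, with probability tending to one,*
$$UB\le\mathcal U^\sharp+2r_n+C\max_jh_j^2 .$$

*(c) Fix a distribution. Suppose a maximizing index $k$ meets all the conditions of Theorem 1(b), $\operatorname{sd}(f_k)\ge\sigma_0$, and $\delta_{k'}^\sharp<M$ for every $k'\ne k$. Then*
$$UB=\mathcal U+(\mathbb P_n-\mathbb P)f_k+z_{1-\alpha}\operatorname{sd}(f_k)/\sqrt n+o_{\mathbb P}(n^{-1/2}).$$

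Part (a) permits ties, $M=0$, and any covariate distribution. In part (b), the error in the working law enters only at second order, and no margin condition is needed. Part (c) says that $UB$ then agrees with MBK's efficient limit to first order. A two-sided interval follows by using level $\alpha/2$ for each of $Y$ and $-Y$.

## 5 Lower bounds

Call a statistic $B$ of $N$ observations *valid over $\mathcal Q$* if $Q\{B\ge\mathcal U(Q)\}\ge1-\alpha$ for all $Q\in\mathcal Q$. Every upper confidence limit for the ATE has this property, since the model allows $\psi_*=\mathcal U$. To attain it, give controls $Y^1=\mu_1+\Gamma M$ and treated units $Y^0=\mu_0-\Gamma M$.

Below, $N$ counts all observations, including those used for training. The statistic may depend on $P$, so it may use the nuisance functions of $P$ as its estimates.

**Theorem 3 (Lower bounds).** *Let $P$ satisfy Assumption 2, let $k=(j,s)$, and suppose $X_{-j}$ has no atoms. In each case below, for every $N$, any $B$ that is valid over $\mathcal Q$ satisfies $P(B\ge x)\ge1-\alpha$.*

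*(a) For $0<t\le1$, let $\mathcal Q$ contain the laws within total variation distance $t$ of $P$ that differ from $P$ only in the distribution of $X$. Take*
$$x=\mathcal U_k+\Gamma t(\delta_k^\sharp-\delta_k).$$
*Under each such $Q$, every reduced nuisance function of $P$, for every omitted covariate, has $L_2(Q)$ error at most $C\sqrt t$.*

*(b) Suppose $\delta_k=M>0$ and $\mathrm{var}(Y\mid A,X)>0$ almost surely. Let $\mathcal Q$ be either of the following classes of laws with $|Y|\le1$:*

- *those with the same $\pi$ as $P$ and with $\mu$ uniformly within $r$ of its value under $P$;*
- *those with the same $\mu$ as $P$ and with $\pi$ uniformly within $r$ of its value under $P$.*

*For all small $r$, take $x=\mathcal U+\Gamma c_Pr^2$, where $c_P>0$ depends only on $P$.*

*(c) Suppose $X_j$ is uniform on $\{-1,1\}$ and independent of $X_{-j}$, with $\pi_1=1/2$ and $\mu_a=X_j/2$. Let $\mathcal Q$ be the second class in (b), with $r\le1/4$. Take $x=\mathcal U^\sharp+2\Gamma r/3$.*

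When two covariates are continuous, part (a) applies to every $k$. Taking $t=1$ shows that the limit $\mathcal U^\sharp$ cannot be lowered, even if the full nuisance functions are known. It also shows that the separation in Theorem 2(c) is necessary, apart from the case of equality.

Next suppose $\delta_k^\sharp>\delta_k$ at the maximizing index. If the product of the reduced errors is known only to be $O(t)$, part (a) forces an excess of order $t$. The order $n^{-1/2}$ in MBK's condition is then necessary for $\sqrt n$-inference on $\mathcal U$.

Part (b) shows that, without conditions on the reduced functions, $\sqrt n$-inference requires *each* full nuisance function to be accurate to order $n^{-1/4}$. Part (c) shows that the linear dependence on $r_n$ in Theorem 2(b) cannot be improved in general.

## 6 Illustrative examples

In both examples the covariates are independent, $d\ge3$, and $X_2,\dots,X_d$ are uniform on $(-1,1)$.

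**A continuous covariate may cost little.** Let $X_1$ also be uniform on $(-1,1)$, with $\pi_1=(2+X_1)/4$ and $\mu_a=X_1/2$. Then $M=1/6$. For $j=1$ we have $\sigma_{w,a}^2=4(\log3-1)$ and $\sigma_{\mu,a}^2=11/144$. Propositions 1 and 2 give
$$1\le M^\sharp/M\le\tfrac12\{1+\sqrt{11(\log3-1)}\}<1.021 .$$
Dropping all conditions on the reduced functions widens the limiting bounds by at most 2.1%.

**Cancellation cannot be certified.** Let $X_1$ be uniform on $\{-1,1\}$, with $\pi_1=(2+X_1)/4$ and $\mu_a=X_1\operatorname{sign}(X_2)/2$. The confounding in the two halves of the population cancels, so $M=0$. A proxy that reveals $X_1$ only when $X_2<0$ produces a bias of $1/4$, and Proposition 2(b) shows that $M^\sharp=1/4$. By Theorem 3(a), reporting narrower bounds requires an assumption about how $X_1$ depends on the other covariates.

## 7 Discussion

Calibrated inference can be made to rest on the full nuisance functions alone. The limiting cost is exactly $\Gamma(M^\sharp-M)$ at each end of the interval.

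Some questions remain open. Outside the binary monotone case we give a rate of convergence to $\mathcal U^\sharp$, but no limiting distribution centered there. The enumerated majorants serve only to guarantee convergence at every distribution, and an implementation would rely on the fitted majorant or on Definition 3. We have also not treated MBK's odds ratio and outcome models.

# Supplementary materials

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Proofs for Section 3

### Proof of Proposition 1

Given $(A=a,V)$, the means of $w_a$ and $\mu_a$ are $\bar w_a$ and $\bar\mu_a$. Hence
$$\mathbb E(I_a\kappa_a)=\mathbb E(I_aw_a\mu_a)-\mathbb E(I_a\bar w_a\bar\mu_a)=\mathbb E\mu_a-\mathbb E\bar\mu_a,$$
which gives (2). Under the same conditioning, $u_aw_a-s_a\mu_a$ has mean $c_a^*$ and variance $\mathrm{var}(u_aw_a+s_a\mu_a)-4u_as_a\kappa_a$. The bias–variance decomposition now yields (3).

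The integrand of $G_k$ is $I_a(u_a\sigma_{w,a}^2+\sigma_{\mu,a}^2/u_a+2s_a\kappa_a)/4$. Minimize it pointwise over $u_a\in[1/t,t]$ and let $t\to\infty$. Dominated convergence gives the infimum. ∎

### Three lemmas

Fix any measurable map $\eta$ into $K$. For a finite measure $\nu$ on the covariate space, let
$$\Psi(\nu)=\inf_H\int H_v\{\eta(x)\}\,d\nu(x),$$
where $v=x_{-j}$ and the infimum is over majorants. For a finitely valued $S$ drawn from a kernel given $X$, let $\Phi_S(\nu)$ be the integral of $F_s\{\mathbb E_\nu(\eta\mid V,S)\}$ under the joint measure. Conditional expectations are computed after normalizing $\nu$.

**Lemma 1.** *$\Psi(\nu)=\sup_S\Phi_S(\nu)$, and finitely valued majorants suffice in the infimum.*

*Proof.* By scaling, take $\nu$ to be a probability measure. Jensen's inequality gives
$$\mathbb E\{H_V(\eta)\mid V,S\}\ge H_V\{\mathbb E(\eta\mid V,S)\}\ge F_s\{\mathbb E(\eta\mid V,S)\},$$
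so $\Psi\ge\Phi_S$.

For the converse, fix $\theta>0$. Choose finitely many points $y_i\in K$ and a measurable label $i(x)$ with $|\eta(x)-y_{i(x)}|\le\theta$. Let $p(v)$ be the law of the label given $V=v$, and write $y(p)=\sum_ip_iy_i$. Triangulate the probability simplex, with vertices $p^1,\dots,p^R$, so finely that $y(\cdot)$ varies by at most $\theta$ on each piece. Linear programming duality gives
$$\max_{\lambda\ge0:\ \sum_r\lambda_rp^r=p(v)}\ \sum_r\lambda_rF_s\{y(p^r)\}=\min_{\ell:\ \ell\cdot p^r\ge F_s\{y(p^r)\}\ \forall r}\ \ell\cdot p(v).$$
The primal is feasible and bounded, and its constraint matrix has full row rank. For each $v$, choose the first basis that is both primal and dual feasible. This gives measurable solutions $\lambda(v)$ and $\ell(v)$, and the latter takes finitely many values.

By the choice of triangulation, $\ell(v)\cdot p\ge F_s\{y(p)\}-L\theta$ for every $p$. Therefore
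$$H_v(y)=L\theta+\min_p\{\ell(v)\cdot p+L|y-y(p)|\}$$
is convex, $L$-Lipschitz and at least $F_s$. If it exceeds $2+L\operatorname{diam}K$ somewhere on $K$, then it exceeds $2$ throughout $K$, and we replace it by the constant $2\ge F_s$. In either case $H_v(y_i)\le\ell_i(v)+L\theta$, so
$$\mathbb EH_V(\eta)\le\mathbb E\{\ell(V)\cdot p(V)\}+2L\theta .$$

Now draw $S=r$ with probability $\lambda_r(V)p^r_{i(X)}/p_{i(X)}(V)$. Given $V$, this event has probability $\lambda_r(V)$. Given also $S=r$, the label has law $p^r$. Thus $\Phi_S(\nu)\ge\mathbb E\{\ell(V)\cdot p(V)\}-L\theta$. The two bounds differ by $3L\theta$, and $\theta$ is arbitrary. ∎

The next proof adapts a reflection argument from the regularity theory of convex envelopes (Kirchheim and Kristensen, 2001).

**Lemma 2.** *Let $\nu,\widehat\nu$ be probability measures at Hellinger distance $h$. If a majorant satisfies $\int H\,d\widehat\nu\le\Psi(\widehat\nu)+\theta$, then $\int H\,d\nu\le\Psi(\nu)+Ch^2+2\theta$.*

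*Proof.* Let $\varrho$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\widehat\nu$. Let $g$ be $\varrho-1$ truncated to $[-1/2,1/2]$, and put $\nu_\pm=(1\pm g)\widehat\nu$. Both $g^2$ and $|\varrho-1-g|$ are at most $C(\sqrt\varrho-1)^2$, and the singular part of $\nu$ has mass at most $Ch^2$. Hence $\int g^2d\widehat\nu\le Ch^2$ and $\|\nu-\nu_+\|_{\rm TV}\le Ch^2$.

Fix a kernel for $S$. Under $\widehat\nu$, let $\bar\eta$, $\bar g$ and $z$ be the conditional means of $\eta$, $g$ and $g(\eta-\bar\eta)$ given $(V,S)$. Since $F_s$ has bounded second derivatives on $K$,
$$\begin{aligned}\Phi_S(\nu_\pm)&=\mathbb E_{\widehat\nu}\Big\{(1\pm\bar g)F_s\Big(\bar\eta\pm\frac z{1\pm\bar g}\Big)\Big\}\\&\ge\mathbb E_{\widehat\nu}\{(1\pm\bar g)F_s(\bar\eta)\pm\nabla F_s(\bar\eta)\cdot z-C|z|^2\}.\end{aligned}$$
Also $\mathbb E_{\widehat\nu}|z|^2\le Ch^2$. Adding the two inequalities and applying Lemma 1 gives $\Psi(\nu_+)+\Psi(\nu_-)\ge2\Psi(\widehat\nu)-Ch^2$. Therefore
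$$\int H\,d\nu_+=2\int H\,d\widehat\nu-\int H\,d\nu_-\le2\Psi(\widehat\nu)+2\theta-\Psi(\nu_-)\le\Psi(\nu_+)+Ch^2+2\theta .$$
Majorants are uniformly bounded, so replacing $\nu_+$ by $\nu$ changes each side by at most $Ch^2$. ∎

Let $T=\sum_aI_a(Y-\bar\mu_a)/\bar\pi_a^2$, and consider three pairs $(g_1,g_2)$:

- (i) $g_1=\pi_1-\bar\pi_1$ and $g_2=\mathbb E(T\mid X)$;
- (ii) $g_1=\pi_1-\bar\pi_1$ and $g_2=\mathbb E(T\mid X)+T-\mathbb E(T\mid X,A)$;
- (iii) $g_1=A-\bar\pi_1$ and $g_2=\mathbb E(T\mid X,A)$.

All these variables are bounded and have mean zero given $V$. From here on we use $\psi_{-j}^S$ even when $S$ is not a proxy.

**Lemma 3.** *For any of the three pairs, let $\sigma_1,\sigma_2,\kappa$ be the standard deviations and covariance given $V$. Put $g=\sigma_2g_1-s\sigma_1g_2$, and let $\mathbb P(S=\pm1\mid Z)=(1\pm tg)/2$. As $t\to0$,*
$$s(\psi_{-j}^S-\psi_{-j})=t^2\,\mathbb E\{\sigma_1\sigma_2(\sigma_1\sigma_2-s\kappa)^2\}+O(t^3).$$

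*Proof.* Let $W=(A,AY,(1-A)Y)$. Given $V$, the two values of $S$ are equally likely, and $\mathbb E(W\mid V,S)=\mathbb E(W\mid V)+St\,\mathbb E(gW\mid V)$. The coefficient of $t^2$ in $(y+t\dot y)/(p+t\dot p)$ is $-\dot p(\dot y-\dot py/p)/p^2$. Apply this to both ratios in $F_s$ and average over $S$. The linear terms cancel, leaving
$$s(\psi_{-j}^S-\psi_{-j})=-st^2\,\mathbb E\big[\mathbb E\{g(A-\bar\pi_1)\mid V\}\,\mathbb E(gT\mid V)\big]+O(t^3).$$

Conditionally on $V$, the variables $g_1$ and $g_2$ are the orthogonal projections of $A-\bar\pi_1$ and $T$ onto a subspace containing $g$. In case (i) it consists of the functions of $X$. In case (ii) it consists of the functions whose mean given $(X,A)$ depends only on $X$. In case (iii) it consists of the functions of $(X,A)$. The two inner expectations are therefore
$$\mathbb E(gg_1\mid V)=\sigma_1(\sigma_1\sigma_2-s\kappa),\qquad \mathbb E(gg_2\mid V)=-s\sigma_2(\sigma_1\sigma_2-s\kappa).$$
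Substituting them proves the lemma. ∎

### Proof of Proposition 2

For a proxy, $s\psi_{-j}^S=\mathbb EF_s\{\mathbb E(\eta\mid V,S)\}$. Part (a) is thus Lemma 1.

A constant proxy gives the first inequality in (b). For the second, note that adjoining a proxy to $X$ leaves the full nuisance functions unchanged. Apply (3) with $(V,S)$ in place of $V$, using the original $u$ and the offset $c^*$. The left side equals $\delta_k+G_k(u)$, and the right side is at least $s(\psi_{-j}^S-\psi)$.

In case (i) of Lemma 3, $S$ is a proxy. If $\delta_k^\sharp=\delta_k$, the coefficient of $t^2$ must vanish. Then $s\kappa=\sigma_1\sigma_2$ almost surely, which is (c). ∎

## B Proofs for Section 4

### Proof of Theorem 1

*(a)* For bounded functions $w',\mu'$ of $X$, conditioning on $X$ gives
$$\mathbb P\varphi(w',\mu')-\psi=-\sum_a(2a-1)\mathbb P\{I_a(w'_a-w_a)(\mu'_a-\mu_a)\}.\tag{5}$$
In particular, $|\mathbb P\widehat\phi-\psi|\le Ce_n^2$.

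Put $x_a=u_a(\widehat w_a-w_a)$, $y_a=s_a(\widehat\mu_a-\mu_a)$ and $\tilde c=(c+c')/2$. Then
$$u_a(\widetilde w_a-w_a)=x_a-\rho_a,\qquad s_a(\widetilde\mu_a-\mu_a)=y_a+\rho_a,$$
and $2\rho_a-x_a+y_a=u_aw_a-s_a\mu_a-\tilde c_a$. We also have the identity
$$4(\rho_a-x_a)(\rho_a+y_a)=(2\rho_a-x_a+y_a)^2-(x_a+y_a)^2 .$$
Combining these with (5) and (3),
$$s\{\mathbb P\varphi(\widetilde w,\widetilde\mu)-\psi\}=\delta_k+G_k(u)+\|\tilde c-c^*\|_u^2-\|x+y\|_u^2 .$$
Here $\|x+y\|_u^2\le Ce_n^2$. The sum subtracted in $\widehat f_k$ has mean $\|c-c'\|_u^2/4$. It follows that
$$\mathbb P\widehat f_k=\mathcal U_k+\Gamma\{G_k(u)+R\}+O(e_n^2),\qquad R=\langle c-c^*,c'-c^*\rangle .$$

Let $b=\mathbb E(c\mid\mathcal F)-c^*$. Let $\chi=\langle b,\xi+\xi'\rangle/\beta_k$, with $\chi=0$ if $\beta_k=0$. Then $R=\beta_k^2+\beta_k\chi+\langle\xi,\xi'\rangle$, so
$$|R-\beta_k^2|\le\tfrac12\beta_k^2+\tfrac12\chi^2+|\langle\xi,\xi'\rangle| .$$
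The conditional covariance operator of $\xi$ has Hilbert–Schmidt norm $\tau_k$, and hence operator norm at most $\tau_k$. Thus $\mathbb E(\chi^2\mid\mathcal F)\le2\tau_k$. The distance from $R$ to $[\beta_k^2/2,3\beta_k^2/2]$ therefore has conditional mean at most $2\tau_k$, and so is $o_{\mathbb P}(n^{-1/2})$. Let $\Omega_k$ be $G_k(u)$ plus the point of this interval nearest to $R$. This proves (4).

*(b)* Write $\operatorname{sd}_a$ for the standard deviation given $(A=a,V)$. Since $X_j$ is binary, $\operatorname{sd}_a(g)$ is $|\Delta g|$ times a factor that does not depend on $g$. So $u_a$ minimizes $\operatorname{sd}_a(t\widehat w_a+s_a\widehat\mu_a)$ over $t\in[1/C_0,C_0]$. Comparing with $u_a^\circ$ and using the triangle inequality twice,
$$\operatorname{sd}_a(u_aw_a+s_a\mu_a)\le2C_0\operatorname{sd}_a(\widehat w_a-w_a)+2\operatorname{sd}_a(\widehat\mu_a-\mu_a).$$
Hence $G_k(u)\le Ce_n^2$. Under the further conditions, $\Omega_k=o_{\mathbb P}(n^{-1/2})$.

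Let $\omega_a=u_a(w_a-\bar w_a)+s_a(\mu_a-\bar\mu_a)$, so that $\|\omega\|_u^2=G_k(u)$. Direct substitution gives
$$2u_a(\widetilde w_a-\bar w_a)=\omega_a+x_a+y_a+(\tilde c_a-c_a^*),$$
$$2s_a(\widetilde\mu_a-\bar\mu_a)=\omega_a+x_a+y_a-(\tilde c_a-c_a^*).$$
By positivity, $\|\cdot\|_u$ is equivalent to the $L_2$ norm for pairs of functions of $X$. Both right sides, and also $c-c'$, therefore tend to zero in $L_2$ in probability. All functions involved are bounded, so $\|\widehat f_k-f_k\|_2=o_{\mathbb P}(1)$. Chebyshev's inequality, conditional on all training data, gives $(\mathbb P_n-\mathbb P)(\widehat f_k-f_k)=o_{\mathbb P}(n^{-1/2})$. ∎

### Proof of Proposition 3

We condition on $\mathcal F$ in parts (a) and (b).

*(a)* The map $\Sigma\mapsto\Sigma\vee\lambda$ is the Frobenius projection onto $\{\Sigma\succeq\lambda I\}$. The fit is therefore a bounded Lipschitz function of $(\widehat\Sigma,\widehat b)$, which gives condition 1.

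Index the pairs of an arm and a cube by $l$. Let $p_l$ be their probabilities, omitting those with $p_l=0$. Deleting an observation in cell $l$ changes $c$ only on that cell. The change is at most $C/(1+N_l)$, where $N_l\sim\mathrm{Bin}(n-1,p_l)$ counts the other observations there. Moreover,
$$\mathbb E(1+N_l)^{-2}\le2\,\mathbb E\{(1+N_l)(2+N_l)\}^{-1}\le2/(np_l)^2 .$$
The Efron–Stein and Cauchy–Schwarz inequalities give, for every $g$,
$$\mathrm{var}\langle g,c\rangle\le Cn\sum_l\frac{p_l}{(np_l)^2}\,p_l\|g1_l\|_u^2=\frac{C\|g\|_u^2}{n},\qquad \mathbb E\|\xi\|_u^2\le Cn\sum_l\frac{p_l^2}{(np_l)^2}\le\frac{Cm}{n}.$$
These bound the operator norm and the trace of the covariance operator. Their product bounds $\tau_k^2$, so $\tau_k^2\le Cm/n^2=o(1/n)$.

*(b)* Lower $\gamma$ if necessary so that $D/4<\gamma<\lfloor D/4\rfloor+1$. Each cell has expected count of order $\log^2n$. For small enough $\lambda$, its population Gram matrix has all eigenvalues at least $2\lambda$. By the Chernoff and Hoeffding inequalities, with probability $1-O(1/n)$ the cell is nonempty and $\widehat\Sigma\succeq\lambda I$.

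This event depends only on the values of $(A,V)$. On it, the fit reproduces polynomials of degree $\lfloor D/4\rfloor$, and its weights are at most $C$ divided by the cell count. The response $\widehat w_a$ has conditional mean $\bar w_a+\mathbb E(\widehat w_a-w_a\mid A=a,V)$. Taylor's theorem therefore bounds the bias of its fit for $\bar w_a$ on cell $l$ by
$$C\{m^{-\gamma/D}+\mathbb E(|\widehat w_a-w_a|\mid\text{cell }l)+1/n\}.$$
The same argument applies to $\widehat\mu_a$. By Jensen's inequality, $\beta_k\le C(m^{-\gamma/D}+e_n+1/n)=o_{\mathbb P}(n^{-1/4})$. The trace bound in (a) then gives consistency.

*(c)* We use the standard construction for integral functionals (Birgé and Massart, 1995). Let $V$ be uniform and $X_j\in\{-1,1\}$, with $\mathbb E(X_j\mid V)=g(V)$. Fix a law of $(A,Y)$ given $X$ with $\pi_1=(2+X_j)/4$ and $\mu_a=X_j/2$. Then $\psi=0$, omitting any other covariate changes nothing, and $(j,1)$ is binary monotone. Direct calculation gives
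$$M=\mathbb E\frac{2(1-g^2)}{4-g^2}\le\frac12-\frac38\mathbb Eg^2,$$
with $M=1/2$ at $g=0$.

Divide $[0,1]^D$ into cubes of side $h$. Let $g$ consist of one rescaled smooth bump in each cube, with height proportional to $h^\gamma$ and an independent random sign. The reduced functions stay in a fixed Hölder ball, and $\mathbb Eg^2\asymp h^{2\gamma}$. Relative to $g=0$, one observation has likelihood ratio $1+X_jg(V)$. With $g'$ an independent copy of $g$, the mixture for $N$ observations satisfies
$$1+\chi^2=\mathbb E_{g,g'}\Big(1+\int gg'\Big)^N\le\{\cosh(CNh^{2\gamma+D})\}^{h^{-D}}\le\exp(C'N^2h^{4\gamma+D}).$$
Take $h$ to be a small multiple of $N^{-2/(4\gamma+D)}$, with $1/h$ an integer. The total variation distance is then at most $1/2$, while the values of $\mathcal U$ are separated by order $N^{-4\gamma/(4\gamma+D)}$. For $\gamma<D/4$ this is of larger order than $N^{-1/2}$, and Le Cam's testing argument completes the proof. ∎

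### Proof of Theorem 2

Majorants are uniformly bounded and $L$-Lipschitz. Hoeffding's inequality and a union bound, conditional on $\mathcal F$, give
$$\max_{H\in\mathcal C_k}|\mathbb P_nH_V(\widehat\eta)-\mathbb PH_V(\eta)|\le Ce_n+O_{\mathbb P}\big(\sqrt{\log(2|\mathcal C_k|)/n}\big)=o_{\mathbb P}(r_n).$$
By (5), $\widehat\psi-\psi=o_{\mathbb P}(r_n)$. Hence
$$B_k^\sharp=\psi+\Gamma\Big\{\min_{H\in\mathcal C_k}\mathbb PH_V(\eta)-s\psi\Big\}+r_n+o_{\mathbb P}(r_n).\tag{6}$$
By Proposition 2(a), with probability tending to one,
$$B_k^\sharp\ge\psi+\Gamma\delta_k^\sharp+r_n/2 .\tag{7}$$

*(a)* Let $k$ be a maximizing index. In view of (7), it suffices to show that $\mathbb P(B_k<\mathcal U)\le\alpha+o(1)$.

Let $\sigma$ be the standard deviation of $\widehat f_k$ given all training data, and let $Z_n=\sqrt n(\mathbb P_n-\mathbb P)\widehat f_k/\max(\sigma,\sigma_0)$. Since $\widehat f_k$ is uniformly bounded, $\widehat\sigma_k-\sigma=o_{\mathbb P}(1)$. By (4) and $\Omega_k\ge0$,
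$$\sqrt n(B_k-\mathcal U)/\max(\sigma,\sigma_0)\ge Z_n+z_{1-\alpha}-o_{\mathbb P}(1).$$
For fixed $z>0$, the conditional probability that $Z_n<-z$ is at most the standard normal tail probability at $z$, plus a deterministic $o(1)$. This follows from the Berry–Esseen inequality when $\sigma\ge n^{-1/4}$, and from Chebyshev's inequality otherwise. Letting $z\uparrow z_{1-\alpha}$ proves the claim.

*(b)* Fix the distribution. Any finitely valued majorant can be approximated by enumerated ones: approximate its values uniformly and its level sets in measure. By Lemma 1, the minimum in (6) tends to $s\psi+\delta_k^\sharp$. Thus $B_k^\sharp\to\psi+\Gamma\delta_k^\sharp$ in probability. By (4) and Proposition 2(b), $B_k\ge\psi+\Gamma\delta_k^\sharp-o_{\mathbb P}(1)$. Therefore $UB\to\mathcal U^\sharp$.

For the rate, apply Lemma 2 to the fitted majorant $\widehat H$, with $\widehat\eta$ in place of $\eta$ and $\theta=1/n$. Replacing $\widehat\eta$ by $\eta$ changes the integral of every majorant by at most $Ce_n$. So
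$$\mathbb P\widehat H_V(\eta)\le s\psi+\delta_k^\sharp+C(h_j^2+e_n+1/n).$$
Substitute this into (6) and use $UB\le\max_kB_k^\sharp$.

*(c)* Theorem 1(b) and $\|\widehat f_k-f_k\|_2=o_{\mathbb P}(1)$ give the stated expansion for $B_k$. By (7) and $\sqrt n\,r_n\to\infty$, we have $B_k<B_k^\sharp$ with probability tending to one. For $k'\neq k$, the limit of $B_{k'}^\sharp$ is strictly below $\mathcal U$. Hence $UB=B_k$ with probability tending to one. ∎

## C Proofs for Section 5

We hide an extra variable in the fine structure of $V$, in the manner of Robins and Ritov (1997). Let $S$ be finitely valued and jointly distributed with $Z\sim P$, with $\mathbb P(A=1\mid X,S)$ bounded away from zero and one. Write $\psi^S$ for the mean difference adjusted for $(X,S)$.

Since $V$ has no atoms, its range can be split into $m$ sets of probability $1/m$. Attach independent uniform variables $\omega_1,\dots,\omega_m$ to these sets. For $v$ in set $l$, let $S_\omega(v)$ be the $\omega_l$-quantile of $S$ given $V=v$. Define
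$$\frac{dQ_\omega}{dP}(z)=\frac{\mathbb P\{S=S_\omega(v)\mid Z=z\}}{\mathbb P\{S=S_\omega(v)\mid V=v\}} .$$
Under $Q_\omega$, the law of $V$ is unchanged. The law of $Z$ given $V=v$ becomes its law given $(V,S)=(v,S_\omega(v))$.

**Lemma 4.** *(i) For bounded $g$, $\int g\{v,S_\omega(v)\}\,dP(v)\to\mathbb Eg(V,S)$ in probability as $m\to\infty$.*

*(ii) Suppose $Q_\omega\in\mathcal Q$ with probability tending to one. Then any $B$ valid over $\mathcal Q$ satisfies*
$$P\{B\ge\psi^S+\Gamma s(\psi_{-j}^S-\psi^S)\}\ge1-\alpha .$$

*Proof.* The integral in (i) has the stated mean. It is a sum of $m$ independent terms of size $O(1/m)$, so its variance tends to zero.

For (ii), let $x$ denote the threshold in the statement. Both $\psi(Q_\omega)$ and $\psi_{-j}(Q_\omega)$ are integrals of the form in (i), with limits $\psi^S$ and $\psi_{-j}^S$. So for any $\theta>0$, $\mathcal U(Q_\omega)\ge x-\theta$ with probability tending to one.

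For $P$-almost every $z$, the density $dQ_\omega/dP$ has mean one over $\omega$. Its values at points in different sets are independent. The mixture $\mathbb E_\omega Q_\omega^N$ therefore has density one relative to $P^N$ whenever the $N$ observations fall in distinct sets. Thus its total variation distance from $P^N$ is at most $N^2/m$, and
$$P(B\ge x-\theta)\ge\mathbb E_\omega Q_\omega(B\ge x-\theta)-N^2/m\ge1-\alpha-o(1).$$
Let $m\to\infty$ and then $\theta\downarrow0$. ∎

### Proof of Theorem 3

*(a)* Take any proxy $S'$ and any $0<t'<t$. Using independent randomization, let $S=S'$ with probability $t'$ and let $S$ be a new null symbol otherwise. Then $S$ is a proxy, $\psi^S=\psi$, and
$$\psi_{-j}^S=(1-t')\psi_{-j}+t'\psi_{-j}^{S'} .$$
The density $dQ_\omega/dP$ depends only on $X$, and it equals one where $S_\omega$ is null. By Lemma 4(i), the remaining set has mass tending to $t'$. Hence $Q_\omega\in\mathcal Q$ with probability tending to one. Apply Lemma 4(ii) along a sequence with $t'\uparrow t$ and $s(\psi_{-j}^{S'}-\psi)\to\delta_k^\sharp$.

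For the last assertion, take a variable $U$ with $|U|\le1$. Let $m_P,m_Q\in[-1,1]$ be its conditional means under $P$ and $Q$ given the same variables. Then
$$\mathbb E_Q(m_Q-m_P)^2=(\mathbb E_Q-\mathbb E_P)\{(m_Q-m_P)(U-m_P)\}\le8t .$$
For each $i$, apply this to $A$ given $X_{-i}$ and to $Y$ given $(A,X_{-i})$, and use positivity.

*(b)* Since $\delta_k\ne0$, equation (2) shows that $\kappa_a\neq0$ with positive probability for some $a$. On that event, both $\pi_1$ and $\mu_a$ have positive variance given $V$.

For the first class, use case (ii) of Lemma 3. There $\mathbb E(g\mid X,A)$ depends only on $X$, so $S$ is independent of $A$ given $X$. Conditioning on $S$ leaves $\pi$ and $\psi$ unchanged and moves $\mu$ by $O(t)$ uniformly. Given $V$, the term $T-\mathbb E(T\mid X,A)$ has positive variance and is uncorrelated with functions of $X$. Hence $|\kappa|<\sigma_1\sigma_2$ wherever $\sigma_1>0$.

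For the second class, use case (iii). There $S$ is independent of $Y$ given $(X,A)$. Conditioning on $S$ leaves $\mu$ and $\psi$ unchanged and moves $\pi$ by $O(t)$ uniformly. Since $\mathbb E(g_2\mid A,V)=0$, we have $\kappa=0$, while $\sigma_1\sigma_2>0$ with positive probability.

In both cases the coefficient of $t^2$ in Lemma 3 is positive. Take $t$ to be a small multiple of $r$, so that $Q_\omega\in\mathcal Q$ almost surely, and apply Lemma 4(ii).

*(c)* Under $P$, treatment is independent of the covariates and of every proxy, so $\mathcal U^\sharp=\psi=0$.

Let $S$ be uniform on $\{-1,0,1\}$ and independent of $V$. If $S=0$, draw $X_j$ uniformly and treat with probability $1/2+rX_j$. Otherwise set $X_j=S$ and treat with probability $1/2-rX_j/2$. Draw $Y$ given $(X,A)$ as under $P$. Since $\mathbb P(S=0\mid X)=1/3$, the law of $Z$ is $P$.

We have $\psi^S=0$. The mean difference given $(V,S)$ is $2r$ when $S=0$ and zero otherwise, so $\psi_{-j}^S=2r/3$. Each $Q_\omega$ lies in $\mathcal Q$, and Lemma 4(ii) with $s=1$ completes the proof. ∎
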